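# The Optimal Convergence Rate of Strongly Budget Balanced Auctions in Smooth Multi-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

McAfee's double auction gives up only the least valuable deal, but it leaves a surplus with the auctioneer. The strongly-budget-balanced auctions of Gonen and Segal-Halevi (2020) leave no surplus, but they exclude traders by lottery. In a random market with $n$ potential deals, the lottery wastes a fraction of order $1/n$ of the gain-from-trade. We ask whether strong budget balance forces this waste.

We consider markets with one fixed recipe and an interior equilibrium. Values are independent, and each category has its own density, bounded above and away from zero on an interval. We give a deterministic auction that is dominant-strategy truthful, individually rational and strongly-budget-balanced, and that moves money only among agents who trade. It does not know the distributions, and its expected relative loss is $O(1/n^2)$. No auction with these properties has a better rate. In contrast, every strongly-budget-balanced ascending-prices auction has expected relative loss $\Omega(1/n)$, even with personal prices and known distributions.

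## 1 Introduction

No truthful and individually rational market can in general attain the optimal gain-from-trade (GFT) without a subsidy (Myerson and Satterthwaite 1983). A market designer must therefore choose what to give up.

McAfee (1992) gives up at most one deal, the least valuable one. His auction is dominant-strategy truthful (DST) and individually rational (IR), but the auctioneer may keep part of the gain. Segal-Halevi, Hassidim and Aumann (2016) made it strongly-budget-balanced (SBB), so that the auctioneer keeps nothing. Gonen and Segal-Halevi (2020) extended their auction to multi-sided markets, where a deal needs agents from several categories. They gave both a sealed-bid and an ascending-prices version, and required *direct trade*: agents who do not trade neither pay nor receive money.

These auctions have nearly the same worst-case guarantee, but they differ on random markets. The following percentages of lost GFT are taken from Table 1 of Gonen and Segal-Halevi, for $n$ buyers and $n$ sellers with uniform values.

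| $n$ | 10 | 25 | 50 | 100 |
|---|---|---|---|---|
| McAfee, surplus counted as gain | 1.63 | 0.29 | 0.08 | 0.02 |
| McAfee, surplus counted as loss | 8.22 | 3.65 | 1.92 | 0.99 |
| SBB ascending auction | 5.45 | 2.08 | 1.01 | 0.50 |

The first row decays like $1/n^2$. The other two, which measure what the traders lose, decay like $1/n$. The SBB auction is slower because its lottery removes an average trader, whose contribution is about $n$ times that of a marginal one.

*Can the traders themselves enjoy the rate of the first row?*

### 1.1 Our Contribution

We answer this question for every fixed recipe in *smooth* markets. These have independent values, one density per category that is bounded above and away from zero, and an interior equilibrium.

First, the answer is yes. Our *standby auction* is deterministic, and it is DST, IR, SBB and direct-trade on every profile. It uses no knowledge of the distributions, and its expected relative loss is $O(1/n^2)$ (Theorems 1 and 2). This rate is optimal (Theorem 3). To our knowledge, the best previous rate with these properties was $1/n$, even for two-sided markets.

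Second, the answer is no for ascending prices. Every SBB ascending auction has expected relative loss $\Omega(1/n)$ (Theorem 4). The bound extends to obviously truthful, IR, SBB, direct-trade auctions given by finite games of perfect information (Corollary 1). Thus the ascending auction of Gonen and Segal-Halevi has the best rate in its class, and sealed bids improve on it by a factor of order $n$.

Our GFT guarantee is asymptotic and holds in expectation over the values. Unlike the earlier auctions, the standby auction comes with no worst-case GFT guarantee, and it may charge different prices within a category.

### 1.2 Paper layout

Section 2 defines the model. Section 3 describes and analyzes the standby auction, and Section 4 proves the lower bounds. Sections 5 and 6 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Agents and categories

There is a set $G$ of at least two categories, and a *recipe* $(r_g)_{g\in G}$ of positive integers with sum $\rho$. A *procurement-set* (PS) consists of $r_g$ agents from each category $g$. We view it as having $\rho$ *slots*, of which $r_g$ belong to $g$. Category $g$ has $nr_g$ agents.

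Agent $i$ has a public category $g(i)$ and a private value $v_i\in\mathbb R$ for trading. Utilities are quasi-linear. The values and prices of sellers are typically negative. An agent *accepts* a price if his report strictly exceeds it.

### 2.2 Trades and gains

A set of agents is *balanced* if it can be split into procurement-sets. Its GFT is the sum of its values. The optimum $OPT$ is found by sorting each category, forming PS's from the top, and keeping the $k$ PS's with positive GFT. If the set of traders is $W$, the *loss* is $L:=OPT-\mathrm{GFT}(W)$.

A price vector $p$ is *zero-sum* if $\sum_g r_gp_g=0$. Subtracting such prices from the values does not change the GFT of a balanced set. Hence, for every zero-sum $p$,

$$L\le\sum_{i\notin W}(v_i-p_{g(i)})^+ +\sum_{i\in W}(p_{g(i)}-v_i)^+ .\tag{1}$$

An auction is *admissible* if it is DST, IR, SBB and direct-trade, on every profile and for every outcome of its coins. In a deterministic admissible auction, each agent has a *threshold* $t_i$ that depends only on the other reports. He trades above it, does not trade below it, and pays $t_i$ when he trades.

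### 2.3 Smooth markets

A market is *smooth* if:

- the values are independent, and those of category $g$ have distribution $F_g$ on $[a_g,b_g]$;
- the density $f_g$ lies between two positive constants on this interval;
- $\sum_g r_ga_g<0<\sum_g r_gb_g$.

There is then a unique zero-sum vector $p^*$ for which $1-F_g(p^*_g)$ is the same number $\kappa\in(0,1)$ for all $g$. Fix $\delta\in(0,1]$ so small that $[p_g^*-2\delta,p_g^*+2\delta]\subset(a_g,b_g)$, and that $f_g/(1-F_g)\le 1/(2\delta)$ on $[a_g,p^*_g+\delta]$.

The recipe and the distributions are fixed, and $n$ is large. The letters $c,C$ denote positive constants that depend only on the recipe and the distributions, and may change between occurrences. Since $\mathbb E[OPT]=\Theta(n)$, the *relative loss* $\mathbb E[L]/\mathbb E[OPT]$ has the order of $\mathbb E[L]/n$.

We use the DKW inequality (Massart 1990): the empirical distribution function of $m$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2m\varepsilon^2}$.

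## 3 The Standby Auction

When ascending prices reach sum zero, some categories are usually short of agents. Instead of removing agents from the other categories, we fill the gaps with *standbys*. These are agents who have just refused a price but are known to be willing to trade at a slightly lower one.

This creates a debt. An agent who accepted the price, and who would have been called back had he refused, must also receive the lower price. We collect the debt exactly from *guarantors*, by a rule that either cancels one whole deal or cancels nothing. The rule can collect only with constant probability, so we make many attempts, called *stages*.

### 3.1 Description

Let $J:=\lfloor n^{1/12}\rfloor$. For $j\in\{1,\dots,J\}$ define

$$\ell_j:=\Big\lfloor \frac{n}{5j^6}\Big\rfloor,\qquad \lambda_j:=\frac{j^6}{n},\qquad w_j:=\lambda_j+\frac{j^2}{\rho n}.$$

Before seeing the reports, assign to each stage $j$ and each slot a *standby line* and a *guarantor line*. Each line is an ordered list of $\ell_j$ agents of the slot's category, and all lines are disjoint. They use less than half of each category. The other agents are *ordinary*. All unspecified choices follow a fixed order.

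**Step 1: The clock.** Initially all agents are in the *pool*, and every category has price $p_g=-\infty$. An agent in a line of stage $j$ faces the *lagged* price $p_g-\lambda_j$ until that stage is held. The other pool agents face $p_g$.

Let $n_g$ be the number of pool agents of category $g$. Choose a category with the largest *load* $n_g/r_g$. Raise its price continuously until the price faced by one of its pool agents reaches his report. That agent exits, and the step is repeated.

When $\sigma:=\sum_g r_gp_g$ reaches $-j^2/n$, pause and hold stage $j$. The stages are thus held in the order $J,\dots,1$. Stop the clock when $\sigma=0$ or the pool is empty. In a tie, a stage or the stop comes first, and exits occur one at a time.

**Step 2: Stage $j$.** Set $q_g:=p_g+j^2/(\rho n)$. The vector $q$ is zero-sum, and the lagged price equals $q_g-w_j$.

Let $h$ be the smallest number of pool agents in any of the $2\rho$ lines of the stage. Put $m:=\lfloor h/(2\rho)\rfloor$ and $M:=\rho m$. In each line, offer $q_g$ to the pool agents in order. Stop after $m$ acceptances in a standby line and after $M$ acceptances in a guarantor line.

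Everyone who receives an offer leaves the pool. The other pool agents of these lines lose their lag, and exit unless they accept $p_g$.

If $m=0$, or some line has too few acceptances, the stage is *void* and nobody who received an offer trades. Otherwise:

- In the standby lines, those who accepted are *members* and those who refused are *standbys*.
- In each guarantor line, those who accepted are *guarantors*, labeled $0,\dots,M-1$. Those who refused do not trade.
- A guarantor is *weak* if his report is at most $q_g+w_j$.
- The stage is *funded* if one guarantor line has no weak guarantor and every other guarantor line has exactly one.

**Step 3: Closing the pool.** Skip this step if the pool is empty. Otherwise let $\bar k$ be the largest load, rounded up. Category $g$ is short of $\bar kr_g-n_g$ agents.

If the funded stages have enough standbys, select the missing agents from them, preferring smaller $j$. A selected standby is to pay $q_g-w_j$, with $q$ and $j$ taken from his own stage. Let $\gamma\ge0$ be the sum of $p_g-(q_g-w_j)$ over the selected standbys.

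Offer the first pool agent, the *closer*, the price $p_g+\gamma$. If he accepts, the selected standbys and the whole pool trade, and the other pool agents pay $p_g$. If he refuses, he exits.

If the closer refuses, or there are not enough standbys, then no standby trades. In this case, as many PS's as possible are formed from the pool, and they trade at prices $p$.

**Step 4: Settling the stages.** Consider a non-void stage $j$. For each member $i$, rerun Steps 1–3 with two changes: his report is replaced by $q_{g(i)}$, and stage $j$, if non-void, is declared funded. Call $i$ *entitled* if he trades in this rerun. Let $d_j$ be the number of entitled members, so $d_j\le\rho m=M$.

- Every member trades. If he is entitled and the stage is really funded, he is *discounted* and pays $q_g-w_j$. Otherwise he pays $q_g$.
- For a guarantor $i$, consider the set consisting of $i$ and all other weak guarantors of the stage. Call $i$ *pivotal* if this set has exactly one agent from each guarantor line, and the sum of its labels modulo $M$ lies in $\{0,\dots,d_j-1\}$.
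- A non-pivotal guarantor trades at $q_g$. A pivotal guarantor trades at $q_g+w_j$ unless he is weak, in which case he is *cancelled* and does not trade.

**Example.** We illustrate one stage with small numbers: recipe $(1,1)$, $q=(10,-10)$, $w_j=1$, $m=2$ and $M=4$.

- Standby lines: buyers $14,\ 9.5,\ 12$; sellers $-3,-6$.
- Guarantor lines: buyers $17,13,15,16$; sellers $-2,-5,-9.5,-4$.

Buyer $9.5$ is a standby. The only weak guarantor is seller $-9.5$, with label $2$, so the stage is funded. If the clock stops at $(10.2,-10.2)$ with one buyer missing, the standby can fill the gap at price $9$, with $\gamma=1.2$.

Suppose that exactly the members $14$ and $12$ are entitled. They pay $9$, and $d_j=2$. The guarantor buyers labeled $2$ and $3$ are then pivotal and pay $11$, which covers the discounts. Had buyer $15$ reported $10.5$, both he and seller $-9.5$ would have been cancelled, and the stage would not have been funded.

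### 3.2 Proof of correctness

**Theorem 1.** *The standby auction is admissible.*

*Proof.* Only traders pay or receive money.

**Balance and budget:** Step 3 forms whole PS's. Relative to the zero-sum prices $p$, the standbys pay $\gamma$ less and the closer pays $\gamma$ more, or else all pay exactly $p$.

In a non-void stage, the members and guarantors form $m+M$ PS's, and $q$ is zero-sum. If one weak guarantor is pivotal, then the weak guarantors form one PS and are all pivotal. So a cancellation removes exactly one PS.

A guarantor who is not weak can be pivotal only if the stage is funded and his line is the one without a weak guarantor. In a funded stage, the labels in this line run through all residues modulo $M$, so exactly $d_j$ of its guarantors are pivotal. Thus a funded stage has $d_j$ surcharges and $d_j$ discounts, each of size $w_j$. An unfunded stage has neither.

**Individual rationality:** Every trader pays at most a price that he accepted, or that he faced while still in the pool.

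**Truthfulness:** Fix the other reports, and suppose that $i$ trades at price $t$ with some report. We show that every report above $t$ makes him trade at $t$. It follows that all his trading reports give the same price, and by IR no report below $t$ trades. This proves DST. There are four cases.

1. *He trades from the pool.* Then $t$ is the highest price he faced. Every report above $t$ gives the same Steps 1–3.

2. *He trades as a standby of stage $j$,* so $t=q_g-w_j$. All reports in $(t,q_g]$ give the same Steps 1–3. With a report above $q_g$, the run is unchanged until his offer, which he accepts. An extra acceptance cannot make the stage void, and the guarantor lines are unaffected, so the stage is still funded. His rerun in Step 4 is the original run. Hence he is discounted and pays $t$.

3. *He is a member.* All reports above $q_g$ give the same Steps 1–3 and the same rerun, hence the same price. If he is discounted, the stage is really funded, so declaring it funded changes nothing. Every report in $(q_g-w_j,q_g]$ then produces his rerun, in which he trades at $q_g-w_j$.

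4. *He is a guarantor of stage $j$.* Once the guarantors have accepted $q$, Steps 1–3 use their reports only to decide whether the stage is funded. The reruns that define $d_j$ override this decision. So $d_j$, and hence whether $i$ is pivotal, is the same for all his reports above $q_g$. If he is not pivotal, all these reports trade at $q_g$. If he is pivotal, all reports above $q_g+w_j$ trade at $q_g+w_j$. ∎

### 3.3 Gain-from-trade

From now on the market is smooth and the reports are truthful. The *history* records the exits, the answers to offers, and which guarantors are weak. Raising the value of a pool agent does not change the history so far. Hence, given the history, the values of the pool agents are independent, and each is distributed as $F_g$ conditioned on exceeding the price he faces.

Call stage $j$ *regular* if it is reached and, when it begins:

- $|p_g-p^*_g|\le\delta$ for all $g$;
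- each of its lines has at least $\kappa\ell_j/2$ pool agents;
- each category has at least $\kappa n/4$ ordinary pool agents.

In a regular stage, $w_j=o(1)$, and both $mw_j$ and $Mw_j$ are $\Theta(1)$, uniformly in $j$. Let $\mathcal G$ be the event that all stages are regular and non-void, and the clock stops with a non-empty pool.

**Lemma 1.** $\Pr[\mathcal G]\ge1-e^{-\Omega(n^{1/4})}$.

*Proof.* Every line has $\Omega(\sqrt n)$ agents. By DKW, we may assume that the empirical distribution of every line, and of the ordinary agents of every category, is within $n^{-1/8}$ of the true one.

Before stage $J$, the loads differ by at most $1$, and all lags are at most $n^{-1/2}$. Hence the numbers $F_g(p_g)$ agree up to $o(1)$. The pool cannot become empty in this period, since that would give $p_g\ge b_g-o(1)$ for all $g$, and so $\sigma>0$.

At stage $J$ we have $\sigma=-o(1)$. This forces the common value of $F_g(p_g)$ to be $1-\kappa+o(1)$, so $p=p^*+o(1)$. Afterwards no price $p_g$ rises by more than $J^2/n=o(1)$.

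Thus a fraction $\kappa+o(1)$ of the ordinary agents stays in the pool. At its stage, each line has $(\kappa+o(1))\ell_j$ pool agents, and all but $o(\ell_j)$ of them would accept $q_g$. Since $1\le m\le M\le h/2$, no stage is void. ∎

For a regular stage $j$, we use the following notation.

- $Y_j$ is the number of agents who refuse an offer or exit during the stage. For a stage that is not regular, put $Y_j:=0$.
- $Z_j$ is the minimum over $g$ of the number of ordinary pool agents of category $g$ with value below $q_g$.
- The stage is *productive* if it is funded and each standby line contains a standby.

**Lemma 2.** *Given any history in which stage $j$ begins and is regular:*

*(a)* $\mathbb E[e^{Y_j}]\le C$;

*(b)* $\Pr[Z_j<cj^2]\le Ce^{-cj^2}$;

*(c) the stage is productive with probability at least $c$.*

*Proof.* A pool agent in a line of the stage has value at most $q_g$ with probability $\Theta(w_j)$. He has value in $(q_g,q_g+w_j]$ with probability $\Theta(w_j)$ too.

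(a) $Y_j$ is at most the number of these agents with value at most $q_g$. This is a sum of independent indicators with total mean $O(\ell_jw_j)=O(1)$.

(b) Each ordinary pool agent is below $q_g$ with probability $\Omega(j^2/n)$. Apply the Chernoff bound in each category.

(c) It suffices that the following hold. In each standby line, exactly one of the first $m$ pool agents refuses, and the next one accepts. In each guarantor line, the first $M$ pool agents accept. The first guarantor line has no weak guarantor, and each of the others has exactly one. The $2\rho$ lines are independent, and each meets its requirement with probability $\Omega(1)$, since $mw_j$ and $Mw_j$ are $\Theta(1)$. ∎

We measure the imbalance of the pool by

$$\Phi:=\sum_g\big(n_g-r_g(\mu+1)\big)^+,\qquad\text{where }\mu:=\min_g\lfloor n_g/r_g\rfloor.$$

Let $\Phi_0$ be its value when the clock stops. Let $K$ be the least $j$ such that at least $\Phi_0+1$ of the stages $1,\dots,j$ are productive, with $K=\infty$ if there is none.

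**Lemma 3.** $\Pr[\mathcal G,\ K>x]\le Ce^{-cx}$ *for all integers* $0\le x\le J$.

*Proof.* Initially $\Phi=0$. It changes as follows.

- A clock exit comes from a category with the largest load. It lowers $\Phi$ by $1$ if $\Phi>0$, and otherwise leaves it at $0$.
- Removing a whole PS does not change $\Phi$.
- Any other single departure raises $\Phi$ by at most $\rho$.

So on $\mathcal G$, stage $j$ raises $\Phi$ by at most $\rho Y_j$. Moreover, at least $Z_j$ clock exits follow stage $j$. Indeed, both $q$ and the final vector $p$ are zero-sum, so some final $p_g$ is at least $q_g$.

If $\Phi_0>0$, consider the stage $j$ at which $\Phi$ last became positive. Then

$$\Phi_0\le\rho(Y_1+\dots+Y_j)-Z_j.$$

We bound, for each $j$, the probability that $\mathcal G$ holds and the right side exceeds $x$. By Lemma 2(a) and successive conditioning, $\mathbb E[e^{Y_1+\dots+Y_j}]\le C^j$. For $j\le\sqrt x$, Markov's inequality gives the bound $C^je^{-x/\rho}$. For $j>\sqrt x$, adding Lemma 2(b) gives the bound $Ce^{-cj^2}+C^je^{-cj^2/\rho}$. Summing over $j$,

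$$\Pr[\mathcal G,\ \Phi_0>x]\le Ce^{-cx}.$$

By Lemma 2(c), each stage is productive or not regular with conditional probability at least some constant $c_0>0$. By the Chernoff bound, at least $c_0x/2$ of the stages $1,\dots,x$ are of this kind, except with probability $e^{-\Omega(x)}$. When this happens on $\mathcal G$, the event $K>x$ requires $\Phi_0+1>c_0x/2$. The lemma follows. ∎

Next we show that cancellations are, up to a constant, no more frequent than the use of standbys. Let $U_j$ be the number of standbys of stage $j$ who trade.

**Lemma 4.** $\Pr[\text{stage } j \text{ is regular and has a cancellation}]\le C\,\mathbb E[U_j]$.

*Proof.* Condition on stage $j$ being regular and non-void, on the identities of its guarantors, and on the values of all other agents. This fixes $q$, and by Case 4 of Theorem 1 it fixes $d_j$. The guarantors' values are independent and are conditioned only on exceeding $q_g$.

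A cancellation needs exactly one weak guarantor in each line. Given this, their labels are independent and uniform. So a cancellation has probability at most $d_j/M\le Cw_jd_j$.

On the other hand, the stage is funded with probability at least $c$, and then $d_j$ members are discounted. Let $Q_j$ be the number of discounted members if the stage is regular, and $0$ otherwise. Averaging, the probability in the lemma is at most $Cw_j\,\mathbb E[Q_j]$.

Now fix an agent $i$ and all other values. Suppose some value makes $i$ a discounted member of a regular stage $j$. By Case 3 of Theorem 1, every value in $(q_g-w_j,q_g]$ makes him a trading standby of that stage. This interval has probability at least $cw_j$. Summing over $i$ gives $\mathbb E[U_j]\ge cw_j\,\mathbb E[Q_j]$. ∎

**Theorem 2.** *In every smooth market, the standby auction has $\mathbb E[L]=O(1/n)$. Its relative loss is therefore $O(1/n^2)$.*

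*Proof.* By Lemmas 1 and 3, the event $\mathcal G\cap\{K\le J\}$ fails with probability $e^{-\Omega(J)}$. Since $L=O(n)$ always, we may restrict attention to this event. On it, all moments of $K$ are bounded, by Lemma 3.

In Step 3 we have $\bar k\le\mu+1+\Phi_0$, so category $g$ is short of at most $r_g(\Phi_0+1)$ agents. Each productive stage supplies at least $r_g$ of them. Hence there are enough standbys. At most $\rho(\Phi_0+1)\le\rho K$ are selected, all from stages $j\le K$.

Let $I_{j,g}$ be the interval of length $j^2/n$ that starts at the price $p_g$ of stage $j$. It contains both that stage's $q_g$ and the final $p_g$. So a standby of stage $j$ adds at most $\lambda_j+j^2/n\le2j^6/n$ to $\gamma$, and

$$\gamma\le 2\rho K^7/n.$$

Also $\mathbb E[U_j]\le Ce^{-cj}$, by Lemma 3. The excluded event does not affect this bound, since it contributes only $O(n)e^{-\Omega(J)}$.

Apply (1) with the final vector $p$. Agents who exit by the clock or on losing their lag contribute nothing. Neither do pool agents who trade. Four groups remain.

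- **Standbys who trade.** Together they contribute at most $\gamma$, which is $O(1/n)$ in expectation.

- **Pool agents left out in Step 3.** These exist only if the closer refuses. Given the history, this has probability $O(\gamma)$. There are then at most $\Phi_0+2\rho=O(K)$ of them, including the closer, and each contributes $O(1)$. The conditional expectation is $O(K^8/n)$, so the expectation is $O(1/n)$.

- **Cancelled guarantors.** Each contributes at most $2w_j$. By Lemma 4, their expected total is at most $C\sum_j(j^6/n)e^{-cj}=O(1/n)$.

- **Other agents who received an offer in some stage $j$.** Such an agent trades exactly when his value exceeds $q_g$. He contributes at most $j^2/n$, and only if his value lies in $I_{j,g}$. Given the history at the start of a regular stage, the expected number of pool agents of its lines with values in these intervals is $O(\ell_jj^2/n)$. The expected total is at most $C\sum_j\ell_jj^4/n^2\le (C/n)\sum_j j^{-2}=O(1/n)$. ∎

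## 4 Lower Bounds

The auctions in this section may know the distributions. Our bounds are uniform over deterministic auctions, so we may fix the coins.

Let $W^*$ be the optimal set of traders, which is almost surely unique. Let $t_i^*$ be the value above which $i$ belongs to $W^*$, given the other values. A balanced set that treats $i$ differently from $W^*$ loses at least $|v_i-t_i^*|$.

Call a profile *typical* if the empirical distribution of each category is within $n^{-1/8}$ of $F_g$. By DKW, this has probability $1-o(1)$. On a typical profile, even after one value is changed, $k=(\kappa+o(1))n$, and the values in the $k$-th and $(k+1)$-th PS's are $p_g^*+o(1)$. Hence $t_i^*=p^*_{g(i)}+o(1)$ for all $i$.

Let $D_i$ be the distance between $t_i$ and $t_i^*$ after both are clipped to $[a_{g(i)},b_{g(i)}]$.

**Lemma 5.** *Every deterministic admissible auction satisfies*

$$\mathbb E[L]\ge c\sum_i\mathbb E[D_i^2]\qquad\text{and}\qquad \mathbb E|W\triangle W^*|\le C\sum_i\mathbb E[D_i].$$

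*Proof.* Within each category, pair agents of $W\setminus W^*$ with agents of $W^*\setminus W$ for as long as possible. The unpaired agents form whole PS's, all on one side. This splits $W\triangle W^*$ into pieces of at most $\rho$ agents. Changing $W^*$ on a single piece gives a balanced set, and the losses of the pieces add up to $L$. Therefore

$$\rho L\ge\sum_{i\in W\triangle W^*}|v_i-t_i^*|.$$

Given the other values, $i\in W\triangle W^*$ exactly when $v_i$ lies between the two clipped thresholds, up to a null set. Integrating over this interval of length $D_i$ gives both inequalities. ∎

### 4.1 All admissible auctions

**Theorem 3.** *In every smooth market, every admissible auction has $\mathbb E[L]=\Omega(1/n)$.*

*Proof.* We first show that $B^*:=\sum_{i\in W^*}t_i^*$ is often far from zero.

When $1\le k<n$, let $\theta$ be the GFT of the $k$-th PS, and let $z_g$ be its highest value in category $g$. Let $y_g$ be the highest value of category $g$ outside $W^*$. If an agent of category $g$ is removed from the first $k-1$ PS's, the best repair is either to bring in $y_g$, or to dissolve the $k$-th PS and use $z_g$. So this agent has $t_i^*=\max(y_g,z_g-\theta)$. On typical profiles it follows that

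$$B^*=(k-1)\beta+o(1),\qquad\text{where }\beta:=\sum_g r_g\max(y_g,z_g-\theta).$$

Almost everywhere, $\beta$ is locally linear in the values, with integer coefficients that are not all zero. Indeed, if some maximum is attained by $y_g$, then $y_g$ has coefficient $r_g$. Otherwise each $z_g$ has coefficient $r_g-\rho\ne0$.

Changing one value changes $k$ by at most $1$, so $\beta$ has $O(1)$ linear pieces as a function of a single value $v_i$. Hence the probability that $|\beta|\le x$ and $v_i$ has a non-zero coefficient is $O(x)$. Summing over $i$ gives $\Pr[|\beta|\le x]=O(nx)$. Thus, with probability at least $1/2$, the profile is typical and $|B^*|\ge c$.

Consider such a profile. If some trader has $t_i<a_{g(i)}$, then $D_i\ge\delta$. Otherwise, since $\sum_{i\in W}t_i=0$,

$$c\le|B^*|\le\sum_iD_i+C\,|W\triangle W^*|.$$

Taking expectations and using Lemma 5 gives $\sum_i\mathbb E[D_i]\ge c$. By Cauchy–Schwarz, $\sum_i\mathbb E[D_i^2]\ge c/n$, and Lemma 5 completes the proof. ∎

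### 4.2 Ascending-prices auctions

In an *ascending auction*, each agent faces a personal price that rises continuously from $-\infty$. He exits for good when it reaches his value, and until then he is *active*. The price paths are piecewise smooth. Both they and the stopping decision may depend on all exits so far. At the end, a balanced set of active agents, chosen from the same information, trades at its current prices. Nobody else pays.

A price jump can be replaced by a continuous rise, so sequential posted prices are included. An SBB ascending auction is admissible.

**Theorem 4.** *In every smooth market, every SBB ascending auction has $\mathbb E[L]=\Omega(1)$. Its relative loss is therefore $\Omega(1/n)$.*

*Proof.* Let $\mathcal B$ be the event that $|t_i-p^*_{g(i)}|\ge\delta$ for some $i$. On a typical profile in $\mathcal B$, some $D_i$ is at least $\delta/2$. By Lemma 5, it suffices to prove that $\Pr[\mathcal B]\ge c$.

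Let $A$ be the set of active agents and $x_i$ their prices, and define

$$V:=\sum_{i\in A}\big(\max(x_i,a_{g(i)})-p^*_{g(i)}\big).$$

Call a moment *closing* if $V=0$ and $\rho$ divides $|A|$.

An agent who is active at price $x_i$ has $t_i\ge x_i$. An agent who is active at the end but does not trade has $t_i=\infty$. So outside $\mathcal B$, no active price ever reaches $p_g^*+\delta$, and all finally active agents trade at prices above $a_g$. By SBB, the final moment is then closing. We show that with constant probability there is no such moment.

Measure time by the total rise of the quantities $\max(x_i,a_{g(i)})$ of active agents. Follow the auction until it ends or an active price reaches $p_g^*+\delta$. Let $R:=\max_g(b_g-a_g)$. The process has the following properties.

- $V$ starts at $-\Theta(n)$ and rises at unit speed between exits.
- An exit changes $V$ by an amount in $[-\delta,R]$.
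- The conditional rate of exits is a weighted average of hazard rates, so it lies in $[c,1/(2\delta)]$.

Afterwards, extend the process forever with the same properties, using artificial exits that lower the counter $|A|$ but do not change $V$.

Let $\tau$ be the first time that $V\ge-2R-2$. If there is none, no moment is closing. Otherwise $V\le-R-2$ at time $\tau$. With conditional probability at least $c$, both of the following happen:

- During $(\tau,\tau+1]$ there is exactly one exit if $\rho$ divides $|A|$ at time $\tau$, and no exit otherwise.
- There is no further exit until time $\tau':=\tau+2R+4$.

In this case $V\le-1$ until time $\tau+1$, and $\rho$ does not divide $|A|$ from then until $\tau'$. So no moment up to $\tau'$ is closing, and $V\ge2-\delta\ge1$ at time $\tau'$.

Let $N_s$ count the exits in $(\tau',\tau'+s]$. At time $\tau'+s$ we have $V\ge1+s-\delta N_s$. A return to zero therefore requires $N_s-s/\delta\ge1$. Since the exit rate is at most $1/(2\delta)$, the process $\exp(N_s-s/\delta)$ is a non-negative supermartingale that starts at $1$. It reaches $e$ with probability at most $1/e$.

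Thus, with probability at least $c$, no moment is closing, and $\mathcal B$ occurs. ∎

The bound is tight. The ascending auction of Gonen and Segal-Halevi attains in expectation at least $(k-1)/(k+1)$ of $OPT$, so its expected loss is $O(1)$.

An auction is *obviously truthful* if, wherever a deviation first departs from truthful play, the worst truthful outcome is at least as good as the best outcome of the deviation (Li 2017). The next argument adapts Li's reduction of such auctions to personal clocks.

**Corollary 1.** *The bound of Theorem 4 holds for every IR, SBB, direct-trade auction that is obviously truthful in a finite game of perfect information.*

*Proof.* Delete the nodes that truthful play never reaches. Let $\pi_i(u)$ be the lowest price at which $i$ trades at a leaf below node $u$, or $\infty$ if there is none. It never decreases along a path.

Suppose $i$ moves at $u$, and two values above $\pi_i(u)$ that reach $u$ choose different actions. One of them could deviate to an action that may end in trade at $\pi_i(u)$. By obvious truthfulness, that value is sure to trade at this price. Now two different actions may end in such a trade, so the same holds for every value above $\pi_i(u)$ that reaches $u$. We then call $i$ *locked*.

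Simulate the game by an ascending auction. Before each move of an active unlocked agent $i$, raise his price to $\pi_i(u)$.

- If he exits, we know his value and play for him from then on. By IR, he almost surely does not trade.
- If he stays and does not become locked, all his remaining values choose the same action, and we play it.
- If he becomes locked, we draw a fresh value conditioned on exceeding his price, and use it to play for him from then on.

At the leaf, raise each trader's price to his payment. By IR, this almost surely causes no exit. In the exceptional null events, cancel all trade.

The simulation has the same distribution over leaves as the game. It also has the same expected GFT, since a locked agent surely trades, and his true and fresh values have the same conditional mean. Theorem 4 applies. ∎

## 5 Related Work

The closest results are the SBB auctions of Segal-Halevi, Hassidim and Aumann (2016) and of Gonen and Segal-Halevi (2020). Our Step 1 is a variant of the latter's ascending auction; see also the journal version by Gilor, Gonen and Segal-Halevi (2021). The direct-trade requirement comes from Colini-Baldeschi et al. (2017). It rules out handing the surplus to an excluded agent, as in Faltings (2005).

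Quadratic rates are known in two-sided markets under Bayesian incentives. Gresik and Satterthwaite (1989) obtained a nearly quadratic rate for optimal mechanisms. Rustichini, Satterthwaite and Williams (1994) obtained $O(1/n^2)$ for equilibria of the $k$-double auction, which is SBB but not truthful. Satterthwaite and Williams (2002) proved a matching lower bound for Bayesian mechanisms under uniform values. The uniform two-sided case of Theorem 3 is therefore theirs. We included a proof to cover general recipes and densities.

For dominant strategies, exact budget balance is known to be restrictive in bilateral trade. It essentially leaves only posted prices (Hagerty and Rogerson 1987), and randomized mechanisms that burn money can be far better for the traders (Babaioff, Nisan and Shaulker 2026). Theorem 2 shows that in large smooth markets it does not slow convergence.

Loertscher and Mezzetti (2021) give an asymptotically efficient double clock auction that is deficit-free but not SBB. Zhang (2026) shows that obviously truthful mechanisms can beat ascending auctions by compensating unserved agents. Direct trade excludes such payments in Corollary 1.

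The sum of labels modulo $M$ is a standard device from hat-guessing puzzles. Aggarwal et al. (2005) used such puzzles to derandomize auctions. Here the device selects an exact number of guarantors to pay, while keeping each guarantor's selection independent of his own weakness.

## 6 Future Work

### 6.1 Worst-case and average-case guarantees together

On adversarial inputs, the standby auction may lose many agents in its stages. We do not know whether one admissible auction can have both relative loss $O(1/n^2)$ in smooth markets and a $1-O(1/k)$ guarantee on every profile.

### 6.2 Small markets and simple prices

The constants in Theorem 2 are large, since a stage is productive only when $2\rho$ lines behave as required at once. We do not claim an improvement at the market sizes shown in the introduction. It would be useful to find a version with small constants, and to determine whether the quadratic rate is possible with a single price per category.

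## References

- Aggarwal, G.; Fiat, A.; Goldberg, A.; Hartline, J.; Immorlica, N.; and Sudan, M. 2005. Derandomization of auctions. *STOC*.
- Babaioff, M.; Nisan, N.; and Shaulker, A. 2026. The power and limits of money burning in bilateral trade. arXiv:2611.05505.
- Colini-Baldeschi, R.; Goldberg, P.; de Keijzer, B.; Leonardi, S.; Roughgarden, T.; and Turchetta, S. 2017. Approximately efficient two-sided combinatorial auctions. *EC*.
- Faltings, B. 2005. A budget-balanced, incentive-compatible scheme for social choice. *Agent-Mediated Electronic Commerce VI*.
- Gilor, D.; Gonen, R.; and Segal-Halevi, E. 2021. Strongly budget balanced auctions for multi-sided markets. *Artificial Intelligence* 300.
- Gonen, R., and Segal-Halevi, E. 2020. Strongly budget balanced auctions for multi-sided markets. *AAAI*. Full version: arXiv:1911.08094.
- Gresik, T., and Satterthwaite, M. 1989. The rate at which a simple market converges to efficiency as the number of traders increases. *Journal of Economic Theory* 48.
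- Hagerty, K., and Rogerson, W. 1987. Robust trading mechanisms. *Journal of Economic Theory* 42.
- Li, S. 2017. Obviously strategy-proof mechanisms. *American Economic Review* 107.
- Loertscher, S., and Mezzetti, C. 2021. A dominant strategy double clock auction with estimation-based tâtonnement. *Theoretical Economics* 16.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- McAfee, R. P. 1992. A dominant strategy double auction. *Journal of Economic Theory* 56.
- Myerson, R., and Satterthwaite, M. 1983. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.
- Rustichini, A.; Satterthwaite, M.; and Williams, S. 1994. Convergence to efficiency in a simple market with incomplete information. *Econometrica* 62.
- Satterthwaite, M., and Williams, S. 2002. The optimality of a simple market mechanism. *Econometrica* 70.
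- Segal-Halevi, E.; Hassidim, A.; and Aumann, Y. 2016. SBBA: a strongly-budget-balanced double-auction mechanism. *SAGT*. arXiv:1607.05139.
- Zhang, H. 2026. Obviously strategyproof binary allocation: the power of two directions. arXiv:2612.30975.
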